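\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Optimal Multiplicative Updates with Memory\\ for Polynomial Root Finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $f=p-q$ be a real polynomial, split into its positive and negative terms, with no root in the open left half-plane. Gillis proved that the updates $x\leftarrow x\,(p(x)/q(x))^{\pm1}$ never jump over a real root and converge linearly to simple roots. For every $k$, we determine the longest step that is guaranteed not to jump over a root when $k$ values of $p/q$ are known; Gillis's theorem is the case $k=1$. The resulting iteration still evaluates $p/q$ once per step and converges monotonically, but it is superlinear at every root of multiplicity less than $k$. Its worst-case residual after $T$ steps decays like $T^{-k}$, independently of the degree. We find the exact asymptotic constant and prove that no safe method using the last $k$ values of $p/q$ has a smaller one. After a change of variable, the convergence results hold with no assumption on the roots. We also extend the original theorem to polynomials in several variables.
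\end{abstract}

\section{Introduction}

Let $f=p-q$ be a real polynomial, where $p$ collects the terms with positive coefficients, and let $x_0>0$ be a point with $f(x_0)\neq0$. Denote by $(\underline r,\bar r)$ the largest open subinterval of $(0,\infty)$ that contains $x_0$ and no root of $f$. The problem is to compute $\underline r$ and $\bar r$ without leaving $[\underline r,\bar r]$.

When the roots of $f$ have nonnegative real parts, Gillis~\cite[Theorem~1]{Gillis} proved that
\begin{equation}\label{gillis}
\underline r\;\le\; x_0/\rho\;<\;x_0\;<\;x_0\,\rho\;\le\;\bar r,
\qquad\text{where }\ \rho=\max\left\{\frac{p(x_0)}{q(x_0)},\frac{q(x_0)}{p(x_0)}\right\}.
\end{equation}
Repeating these updates gives two monotone sequences that converge to $\underline r$ and $\bar r$. Their convergence is in general only linear, and acceleration was left in~\cite{Gillis} as a direction for research.

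We show that the interval in~\eqref{gillis} can be enlarged with no additional evaluation of $p$ or $q$, by remembering earlier values. For example, let $F(x)=x\min\{p(x)/q(x),\,q(x)/p(x)\}$ and $x_1=x_0\rho$, and continue with
\begin{equation}\label{two}
\alpha=\frac{F(x_t)-F(x_{t-1})}{x_t^2-x_{t-1}^2},\qquad
\beta=F(x_t)-\alpha x_t^2,\qquad
x_{t+1}=\frac{1+\sqrt{1-4\alpha\beta}}{2\alpha}.
\end{equation}
This sequence also increases to $\bar r$, and its order of convergence at a simple root is at least $(1+\sqrt5)/2$. It is the case $k=2$ of a family of updates for which we prove the following.
\begin{itemize}
\item From $k$ values of $p/q$ we obtain the largest interval that these values certify to be free of roots. For $k\ge2$ it improves~\eqref{gillis} strictly on both sides, unless $p/q=cx^{\pm1}$ (Theorem~\ref{main}).
\item The iterates converge monotonically. If $\bar r\le x_0e^D$, the smallest residual $|p-q|/(p+q)$ over $T$ steps is $O((D/T)^k)$, with a constant that depends only on $k$ (Theorem~\ref{conv}).
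\item The convergence is superlinear at roots of multiplicity less than $k$ (Theorem~\ref{order}).
\item The worst-case residual is asymptotic to $k!\,(D/2T)^k$. No method that uses the last $k$ values of $p/q$ and never jumps over a root does better (Theorem~\ref{minimax}).
\end{itemize}
We then remove the assumption on the roots (Corollary~\ref{all}), and extend~\eqref{gillis} to simultaneous updates of several variables (Theorem~\ref{multi}).

Our main tool is the classical interpolation algorithm of Schur and Nevanlinna; see~\cite[Chapters~I and~IV]{Garnett}. The two-sided bounds it gives on the real axis correspond to known bounds for multipoint Pad\'e approximants of Stieltjes functions~\cite{GPTT}. The idea of taking the longest safe step underlies Laguerre's method and its generalizations~\cite{Foster,Zou}, whose global guarantees require all roots to be real. Root finding by rational interpolation is also classical~\cite{JN}, and our orders at simple roots are the usual local orders of interpolation methods~\cite{Traub}. Monotone methods that allow complex roots include the exclusion algorithm~\cite{DY}, which uses all Taylor coefficients at each step, and the upper-crossing algorithm~\cite{LZLT}, which uses bounds on derivatives. Our contribution is to obtain global monotonicity and superlinear convergence from the values of $p/q$ alone, in the presence of complex roots, together with the exact worst-case rate.

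Section~\ref{not} sets up the notation and the interpolation facts that we need. Section~\ref{res} proves the four results listed above, Section~\ref{ext} contains the two extensions, and Section~\ref{ex} gives an example.

\section{Assumptions and Notation}\label{not}

Let $H=\{z\in\mathbb C:\operatorname{Re}z>0\}$. We state the assumption for $d$ variables, although $d=1$ everywhere except in Lemma~\ref{schur} and Theorem~\ref{multi}.

\begin{assumption}\label{as}
The real polynomial $f$ satisfies $f(-z)\ne0$ for all $z\in H^d$. Moreover, the sum $p$ of its terms with positive coefficients and the polynomial $q=p-f$ are both nonzero.
\end{assumption}

We call such an $f$ \emph{admissible}. For $d=1$ this is the assumption of~\cite{Gillis}, except that we do not normalize the leading coefficient. We write
\[
B_f=\frac{p-q}{p+q}.
\]
Knowing $B_f$ at a point is the same as knowing $p/q$ there. The two lemmas of this section are essentially classical (see~\cite{COSW} and~\cite{Garnett}); we prove them in the form we need.

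\begin{lemma}\label{schur}
If $f$ is admissible, then $B_f$ is holomorphic on $H^d$ and $|B_f|<1$ there.
\end{lemma}
\begin{proof}
Let $G(z)=\pm f(-z)$. This polynomial has no zero in $H^d$, and we choose the sign so that it is positive on $(0,\infty)^d$. Factoring $G$ as a polynomial in $z_i$ shows that $\operatorname{Re}(\partial_iG/G)\ge0$ on $H^d$. By the open mapping theorem, $\partial_iG$ is either identically zero, or again nonvanishing on $H^d$ and positive on $(0,\infty)^d$. By induction, all derivatives of $G$ are nonnegative on $(0,\infty)^d$, hence at the origin. Thus $G$ has nonnegative coefficients, and $G=p+q$.

For $z=v+\mathrm iw\in H^d$ with $v,w$ real, the polynomial $\chi(s)=G(sv+\mathrm iw)$ has no root in $H$. Therefore $|f(z)|=|\chi(-1)|\le|\chi(1)|=|G(z)|$, that is, $|B_f|\le1$. The inequality is strict on $(0,\infty)^d$, hence everywhere by the maximum principle.
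\end{proof}

Let $\mathcal S$ be the set of holomorphic functions $B$ on $H$ that are real on $(0,\infty)$ and satisfy $|B|<1$. For $y>0$, and for a list $Y=(y_1,\dots,y_k)$ of positive numbers, let
\[
b_y(z)=\frac{z-y}{z+y},\qquad \Pi_Y=\prod_{j=1}^k b_{y_j}.
\]
Note that $b_y(ye^s)=\tanh(s/2)$. We say that $B,\tilde B\in\mathcal S$ \emph{agree on $Y$} if $(B-\tilde B)/\Pi_Y$ is holomorphic on $H$. For distinct points this means that the values coincide; at a point repeated $m$ times, the first $m-1$ derivatives must coincide as well. The maximum principle then gives
\begin{equation}\label{agree}
|B-\tilde B|\le2\,|\Pi_Y|\quad\text{on }H.
\end{equation}
For $B\in\mathcal S$, let $\varphi_B=\log\frac{1+B}{1-B}$, so that $\varphi_{B_f}=\log(p/q)$. The Schwarz--Pick lemma gives
\begin{equation}\label{sp}
|\varphi_B(x)-\varphi_B(x')|\le|\log(x/x')|\qquad(x,x'>0),
\end{equation}
with strict inequality for $x\ne x'$ unless $B=\pm b_y$ for some $y$.

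Given $B\in\mathcal S$ and $Y$, we now construct two polynomials $f^+$ and $f^-$. Set $B_0=B$ and
\begin{equation}\label{down}
\gamma_j=B_{j-1}(y_j),\qquad
B_j=\frac1{b_{y_j}}\cdot\frac{B_{j-1}-\gamma_j}{1-\gamma_jB_{j-1}}\qquad(j=1,\dots,k).
\end{equation}
By the Schwarz lemma, if $B_{j-1}\in\mathcal S$, then either $B_j\in\mathcal S$ or $B_j\equiv\pm1$. If $B_\ell\equiv\pm1$ for some $\ell<k$, which is detected by $|\gamma_{\ell+1}|=1$, we stop and put $N_\ell^+=N_\ell^-=B_\ell$. Otherwise we put $\ell=k$ and $N_\ell^\pm=\pm1$. In both cases let $M_\ell^\pm=1$ and, for $j=\ell,\dots,1$,
\begin{equation}\label{up}
\begin{aligned}
N^\pm_{j-1}&=\gamma_j(z+y_j)M^\pm_j+(z-y_j)N^\pm_j,\\
M^\pm_{j-1}&=(z+y_j)M^\pm_j+\gamma_j(z-y_j)N^\pm_j.
\end{aligned}
\end{equation}
Finally, $f^\pm=N_0^\pm$. For distinct points, this takes $O(k^2)$ arithmetic operations on the numbers $y_j$ and $B(y_j)$.

\begin{lemma}\label{model}
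\begin{enumerate}[(a)]
\item The polynomials $f^\pm$ are admissible of degree $\ell$, and $B_{f^\pm}=N_0^\pm/M_0^\pm$ in lowest terms.
\item The functions $(B-B_{f^-})/\Pi_Y$ and $(B_{f^+}-B)/\Pi_Y$ are holomorphic on $H$ and nonnegative on $(0,\infty)$. In particular, $B_{f^\pm}$ agree with $B$ on $Y$, and $B(z)$ lies between $B_{f^-}(z)$ and $B_{f^+}(z)$ for every $z>0$.
\item Two functions that agree on $Y$ yield the same polynomials $f^\pm$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We omit the superscripts. We claim that $M_j$ has degree $\ell-j$, a positive leading coefficient and no root in the closure $\overline H$, and that $N_j(z)=\sigma_jM_j(-z)$ with $\sigma_j\in\{-1,1\}$. This is clear for $j=\ell$; assume it for $j$. Substitution in~\eqref{up} gives $N_{j-1}(z)=-\sigma_jM_{j-1}(-z)$. Factoring $M_j$ shows that $|N_j/M_j|\le1$ on $\overline H$. Since $|\gamma_j|<1$,
\[
M_{j-1}=(z+y_j)\,M_j\,\big(1+\gamma_jb_{y_j}N_j/M_j\big)
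\]
has no root in $\overline H$, and its leading coefficient is that of $M_j$ times $1\pm\gamma_j>0$. This proves the claim. Hence $M_0$ has positive coefficients, and $N_0(z)=\sigma_0M_0(-z)$ has degree $\ell\ge1$ and all its roots in $H$. This gives~(a).

(b) If $\ell<k$, then~\eqref{up} inverts~\eqref{down} and $B_{f^\pm}=B$. Suppose that $\ell=k$. Let
\[
\Theta_j(w)=\frac{\gamma_j+b_{y_j}w}{1+\gamma_jb_{y_j}w},\qquad \Theta=\Theta_1\circ\dots\circ\Theta_k,
\]
so that $B=\Theta(B_k)$ and $B_{f^\pm}=\Theta(\pm1)$. For $w,w'\in\mathcal S\cup\{-1,1\}$,
\begin{equation}\label{diff}
\Theta_j(w)-\Theta_j(w')=\frac{1-\gamma_j^2}{(1+\gamma_jb_{y_j}w)(1+\gamma_jb_{y_j}w')}\;b_{y_j}\,(w-w').
\end{equation}
The fraction is holomorphic and nonvanishing on $H$, and positive on $(0,\infty)$. Applying~\eqref{diff} $k$ times and using $-1\le B_k\le1$ on $(0,\infty)$ proves~(b).

(c) If $B$ and $\tilde B$ agree on $Y$, they have the same $\gamma_1$, and by~\eqref{diff} the function $(B_1-\tilde B_1)/(b_{y_2}\cdots b_{y_k})$ is holomorphic. By induction, they have the same $\ell$ and the same parameters $\gamma_j$.
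\end{proof}

\section{Main result}\label{res}

We work with an arbitrary $B\in\mathcal S$. The case of interest is $B=B_f$ with $f$ admissible. The positive zeros of $B$ are then those of $f$, with the same multiplicities, and the number $\rho$ below is the one in~\eqref{gillis}.

\begin{theorem}\label{main}
Let $B\in\mathcal S$, let $Y$ be a list of $k$ positive numbers, and let $x\in Y$ satisfy $B(x)\ne0$. Let $(\underline r,\bar r)$ and $(\underline x,\bar x)$ be the largest open subintervals of $(0,\infty)$ containing $x$ on which $B$ and $f^+f^-$, respectively, do not vanish. Put $\rho=e^{|\varphi_B(x)|}$.
\begin{enumerate}[(i)]
\item We have
\[
\underline r\;\le\;\underline x\;\le\;x/\rho\;<\;x\;<\;x\rho\;\le\;\bar x\;\le\;\bar r.
\]
If $k\ge2$ and $B$ is not of the form $\pm b_y$, then $\underline x<x/\rho$ and $x\rho<\bar x$.
\item The interval is optimal: each $\xi\in\{\underline x,\bar x\}\cap(0,\infty)$ is a root of an admissible polynomial $\tilde f$ of degree at most $k$ such that $B_{\tilde f}$ agrees with $B$ on $Y$.
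\item Each such $\xi$ satisfies $|B(\xi)|\le2\,|\Pi_Y(\xi)|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both $B_{f^+}$ and $B_{f^-}$ take the value $B(x)$ at $x$, so both have the sign of $B(x)$ on $(\underline x,\bar x)$. By Lemma~\ref{model}(b), so does $B$. Hence $\underline r\le\underline x$ and $\bar x\le\bar r$.

Let $\xi$ be as in~(ii), and choose $\tilde f\in\{f^+,f^-\}$ with $\tilde f(\xi)=0$. Then~(ii) follows from Lemma~\ref{model}, and~(iii) from~\eqref{agree}. Applying~\eqref{sp} to $B_{\tilde f}$, we get
\[
\log\rho=|\varphi_{B_{\tilde f}}(x)-\varphi_{B_{\tilde f}}(\xi)|\le|\log(\xi/x)|.
\]
This gives the remaining inequalities of~(i), which are trivial for an endpoint equal to $0$ or $\infty$. If $k\ge2$ and $B\neq\pm b_y$ for all $y$, then $\ell\ge2$. By Lemma~\ref{model}(a), the rational function $B_{\tilde f}$ has degree at least two, so the last inequality is strict.
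\end{proof}

Applying Theorem~\ref{main} to the $k$ most recent iterates gives Algorithm~\ref{alg}. A sequence that reaches $\underline r$ or $\bar r$ is kept constant from then on.

\begin{algorithm}[ht]
\caption{Multiplicative updates with memory $k$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A function $B\in\mathcal S$, such as $B_f$; a point $x_0>0$ with $B(x_0)\ne0$; an integer $k\ge1$.
\ENSURE Two sequences $x_t\uparrow\bar r$ and $x_{-t}\downarrow\underline r$.
\FOR{$t=1,2,\dots$}
\STATE $x_t=\bar x$, computed for $x=x_{t-1}$ and $Y=Y_t:=(x_{t-j})_{1\le j\le\min(k,t)}$.
\STATE $x_{-t}=\underline x$, computed for $x=x_{-(t-1)}$ and $Y=(x_{-(t-j)})_{1\le j\le\min(k,t)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $k=1$ we have $f^\pm=\gamma_1(z+x)\pm(z-x)$. The roots are $x\,q(x)/p(x)$ and $x\,p(x)/q(x)$, so Algorithm~\ref{alg} is the algorithm of~\cite{Gillis}.

For $k=2$, replace $f$ by $-f$ if necessary so that $f>0$ at the iterates. Outside the segment joining the two points of $Y$ we have $\Pi_Y>0$, hence $B_{f^-}\le B_{f^+}$, and only $f^-$ matters. If $\ell=2$, this polynomial is admissible with a negative leading coefficient, so it is a positive multiple of $z-\alpha z^2-\beta$ with $\alpha,\beta>0$. Agreement on $Y$ means that $\alpha y^2+\beta=y\,q(y)/p(y)=F(y)$ for $y\in Y$, which gives~\eqref{two}. The decreasing sequence uses the smaller root, $2\beta/(1+\sqrt{1-4\alpha\beta})$. If $\ell=1$, then $p/q=cz^{\pm1}$ and $\alpha\beta=0$, and both formulas remain valid with $1/0=\infty$.

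We state the convergence results for the increasing sequence. The same statements and proofs hold for the decreasing one, since $|b_y(z)|$ depends only on $|\log(z/y)|$.

\begin{theorem}\label{conv}
The sequence $(x_t)_{t\ge0}$ of Algorithm~\ref{alg} increases to $\bar r$. If $\bar r\le x_0e^D<\infty$, then for every $T\ge k$,
\[
\min_{0\le t\le T}|B(x_t)|\;\le\;2\,k!\left(\frac{D}{2(T-k+1)}\right)^k.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{main}(i), $x_t$ increases to a limit $s\le\bar r$. If $s=\infty$, there is nothing more to prove. Otherwise let $u_t=\log(x_t/x_0)$ and, for $t\ge k$,
\[
A_t=\frac1k\sum_{j=1}^k\frac{u_t-u_{t-j}}{j}.
\]
Theorem~\ref{main}(iii), the bound $\tanh v\le v$ and the arithmetic--geometric mean inequality give
\begin{equation}\label{key}
\tfrac12|B(x_t)|\;\le\;\Pi_{Y_t}(x_t)\;\le\;\prod_{j=1}^k\frac{u_t-u_{t-j}}2\;\le\;k!\left(\frac{A_t}2\right)^k.
\end{equation}
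Since $A_t\to0$, we get $B(s)=0$, so $s=\bar r$. Each increment $u_i-u_{i-1}$ occurs at most $j$ times in $\sum_{t=k}^T(u_t-u_{t-j})$. Therefore
\begin{equation}\label{sum}
\sum_{t=k}^TA_t\le D.
\end{equation}
Some $A_t$ is thus at most $D/(T-k+1)$, and~\eqref{key} gives the bound.
\end{proof}

\begin{remark}
The root $\bar x$ need not be computed exactly. Suppose that $\bar r<\infty$ and, say, $B(x_0)>0$, so that $\bar x$ is the next root of $f^-$. Any $x_t\in(x_{t-1},\bar x]$ with $|B_{f^-}(x_t)|\le\Pi_{Y_t}(x_t)$ satisfies~\eqref{key} with $\frac13$ in place of $\frac12$, by~\eqref{agree}. Finitely many steps of~\eqref{two}, applied to $f^-$, produce such a point. Theorem~\ref{conv} (with the factor $3$ in place of $2$) and Theorem~\ref{order} therefore require only arithmetic operations and square roots, for every $k$.
\end{remark}

We turn to the local rate, for roots of any multiplicity.

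\begin{theorem}\label{order}
Let $\bar r<\infty$ be a zero of $B$ of multiplicity $m$, and let $e_t=\log(\bar r/x_t)$.
\begin{enumerate}[(i)]
\item If $m<k$, then $e_t=O(\exp(-a\lambda^t))$ for some $a>0$, where $\lambda>1$ is the solution of $\sum_{j=1}^k\lambda^{-j}=m$.
\item If $m=k$, then $e_t=O(\theta^t)$ for some $\theta<1$.
\item If $m>k$, then $e_t=O(t^{-k/(m-k)})$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $e_t>0$ for all $t$. Since $|B(x_t)|/e_t^m$ has a positive limit, \eqref{key} gives a constant $C$ such that
\begin{equation}\label{rec}
e_t^m\le C\prod_{j=1}^k(e_{t-j}-e_t)\qquad(t\ge k).
\end{equation}

For~(i), let $w_t=-\log(C^{1/(k-m)}e_t)$. Then~\eqref{rec} implies $mw_t\ge\sum_{j=1}^kw_{t-j}$. Since $w_t\to\infty$, there is an $a>0$ such that $w_t\ge a\lambda^t$ for $k$ consecutive indices. By induction, this holds for all later indices.

For $m\ge k$, put $\nu=(m-k)/k$ and $c=C^{-1/k}$. Then~\eqref{rec} implies $e_{t-k}\ge e_t(1+ce_t^\nu)$. If $\nu=0$, this proves~(ii). If $\nu>0$, then
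\[
e_t^{-\nu}-e_{t-k}^{-\nu}\;\ge\;e_t^{-\nu}\big(1-(1+ce_t^\nu)^{-\nu}\big)\;\longrightarrow\;c\nu>0.
\]
Hence $e_t^{-\nu}$ grows at least linearly, which proves~(iii).
\end{proof}

At a simple root, $\lambda\approx1.618$, $1.839$ and $1.928$ for $k=2,3,4$, and $\lambda\to2$ as $k\to\infty$. If derivatives of $p/q$ are available, one can instead take $Y_t$ to be $x_{t-1}$ repeated $k$ times. The same arguments give monotone convergence and $e_t^m\le Ce_{t-1}^k$, hence order at least $k$ at simple roots.

Theorem~\ref{main} shows that each step of Algorithm~\ref{alg} is as long as possible. A method could still hope to gain by taking shorter steps that yield more useful values. We now show that, in the worst case, it gains nothing asymptotically.

A \emph{safe method with memory $k$} is a sequence of maps $\Phi_1,\Phi_2,\dots$ of the following kind. The map $\Phi_t$ receives a list $Y$ of $\min(k,t)$ distinct positive numbers and the values of $p/q$ on $Y$, none equal to one. It returns a point $\xi\in(\max Y,\infty]$ such that no admissible polynomial with these values has a root in $(\max Y,\xi)$. The iterate $x_t$ is the output of $\Phi_t$ for $Y=Y_t$, and the method stops if it reaches a root. The increasing sequence of Algorithm~\ref{alg} is an example. For fixed $x_0>0$ and $D>0$, define the worst-case residual of a method by
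\[
E_T=\sup_f\ \min_{0\le t\le T}|B_f(x_t)|,
\]
where $f$ ranges over the admissible polynomials, of any degree, with $f(x_0)\ne0$ and $\bar r\le x_0e^D$.

\begin{theorem}\label{minimax}
Every safe method with memory $k$ satisfies
\[
\liminf_{T\to\infty}\,T^kE_T\;\ge\;k!\,(D/2)^k.
\]
For Algorithm~\ref{alg}, $T^kE_T$ converges to $k!\,(D/2)^k$.
\end{theorem}
\begin{proof}
\textit{Lower bound.} Let $r=x_0e^D$, and fix $D'\in(0,D)$ and $\eta\in(0,1)$. For a positive integer $K$, the function
\[
\psi(z)=1-\big(b_{x_0}(z)/b_{x_0}(r)\big)^K
\]
is bounded on $H$, vanishes at $r$, and satisfies $0<\psi\le1$ on $[x_0,r)$. Choose $K$ so large that $\psi\ge1-\eta$ on $[x_0,x_0e^{D'}]$. Put
\[
\delta=D'/T,\qquad\varepsilon=(1-\eta)\prod_{j=1}^k\tanh(j\delta/2),\qquad B_*=\varepsilon\psi,
\]
with $T$ so large that $|B_*|\le\eta$ on $H$. We run the method on the values of $B_*$. This is legitimate because, by Lemma~\ref{model}, on any finite list they are the values of $B_f$ for some admissible $f$.

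We claim that $x_t\le x_0e^{t\delta}$ for $0\le t\le T$. Let $t\ge1$, assume the claim for all smaller indices, and let $y=x_0e^{t\delta}$. Then
\[
\Pi_{Y_t}(y)\ge\prod_{j=1}^{\min(k,t)}\tanh(j\delta/2)\ge\frac{\varepsilon}{1-\eta}.
\]
The function $\tilde B=B_*-(1-\eta)\Pi_{Y_t}$ belongs to $\mathcal S$ and agrees with $B_*$ on $Y_t$. It satisfies $\tilde B(x_{t-1})>0\ge\tilde B(y)$, so it has a zero in $(x_{t-1},y]$. By Theorem~\ref{main}(i) and~(ii) applied to $\tilde B$, some admissible polynomial with the observed values has a root in $(x_{t-1},y]$. Since the method is safe, $x_t\le y$, which proves the claim.

By Lemma~\ref{model}, there is an admissible $f$ such that $B_f$ agrees with $B_*$ on $(x_0,\dots,x_T,r)$. Then $f(r)=0$, and on $f$ the method generates the same points $x_0,\dots,x_T$. These lie in $[x_0,x_0e^{D'}]$, so $E_T\ge(1-\eta)\varepsilon$. Hence
\[
\liminf_{T\to\infty} T^kE_T\ge(1-\eta)^2\,k!\,(D'/2)^k,
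\]
and we let $\eta\to0$ and $D'\to D$.

\textit{Upper bound.} For Algorithm~\ref{alg}, let $c=\limsup T^kE_T$. It is finite by Theorem~\ref{conv} and positive by the lower bound. Along a sequence $T\to\infty$, choose functions $B^{(T)}=B_{f_T}$, with $f_T$ as in the definition of $E_T$, whose iterates satisfy $T^k\min_{t\le T}|B^{(T)}(x_t)|\to c$. The iterates depend on $T$, although we do not show this in the notation. By Montel's theorem, we may assume that $B^{(T)}$ converges locally uniformly on $H$ to a holomorphic function $B^{(\infty)}$.

We first show that $B^{(\infty)}\equiv0$. By~\eqref{key}, there is a $c'>0$ such that, for large $T$,
\begin{equation}\label{speed}
u_t-u_{t-k}\ge A_t\ge c'/T\qquad(k\le t\le T).
\end{equation}
Fix a positive integer $J$ and let $L=\lfloor(T-k)/(2J)\rfloor$. By~\eqref{sum}, for each $i=0,\dots,J-1$ there is an index $t_i$ with $k+2iL\le t_i<k+(2i+1)L$ and $A_{t_i}\le D/L$. By~\eqref{key}, $B^{(T)}(x_{t_i})\to0$. By~\eqref{speed},
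\[
u_{t_{i+1}}-u_{t_i}\ge\lfloor L/k\rfloor\,c'/T,
\]
which stays bounded away from zero as $T\to\infty$. Passing to a subsequence, we find $J$ distinct zeros of $B^{(\infty)}$ in $[x_0,r]$. Since $J$ is arbitrary, $B^{(\infty)}\equiv0$.

This allows us to remove the factor $2$ from~\eqref{agree}. Fix $\eta\in(0,1)$, let $a=\tanh(D/2)<s<1$, and consider the compact disc $\Omega=\{z:|b_{x_0}(z)|\le s\}$, which contains $[x_0,r]$. For $y\in[x_0,r]$ we have
\[
b_y=\frac{b_{x_0}-b_{x_0}(y)}{1-b_{x_0}(y)\,b_{x_0}},\qquad\text{hence}\qquad
|b_y|\ge\frac{s-a}{1-as}\quad\text{on }\partial\Omega.
\]
Choose $s$ so that $((s-a)/(1-as))^k\ge1-\eta$. For large $T$ we also have $|B^{(T)}|\le\eta$ on $\Omega$. The maximum principle, applied on $\Omega$ to $(B^{(T)}-B_{f^\pm})/\Pi_{Y_t}$, gives
\[
|B^{(T)}(x_t)|\le\frac{1+\eta}{1-\eta}\,\Pi_{Y_t}(x_t)\qquad(k\le t\le T),
\]
because $x_t$ is a root of $f^+$ or $f^-$. Combining this with~\eqref{key} and~\eqref{sum}, we get $c\le\frac{1+\eta}{1-\eta}\,k!\,(D/2)^k$. It remains to let $\eta\to0$.
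\end{proof}

To guarantee a residual at most $\varepsilon$, Algorithm~\ref{alg} therefore needs asymptotically $\frac D2(k!/\varepsilon)^{1/k}$ steps. This is $D/(2\varepsilon)$ for the updates of~\cite{Gillis}, and $D/\sqrt{2\varepsilon}$ for~\eqref{two}.

\section{Extensions}\label{ext}

The half-plane in Assumption~\ref{as} cannot be replaced by a wider sector. Indeed, let $c=1-2\varepsilon\in(0,1)$ and $f=(x-1)(x^2+2\varepsilon x+1)=x^3-cx^2+cx-1$. Then $x\,q/p=(cx^2+1)/(x^2+c)$ jumps over the root $1$ from every $x>1$. A change of variable, however, removes the assumption entirely.

\begin{corollary}\label{all}
Let $f=p-q$, where $p$ and $q$ are any nonzero polynomials of degree at most $n\ge1$ with nonnegative coefficients, and let $f(x_0)\ne0$. Then
\[
B(z)=\frac{p(z^{1/n})-q(z^{1/n})}{p(z^{1/n})+q(z^{1/n})}
\]
belongs to $\mathcal S$. Consequently, when Algorithm~\ref{alg} is run in the variable $z=x^n$, the points $x_{t}$ and $x_{-t}$ converge monotonically to $\bar r$ and $\underline r$. Theorem~\ref{conv} holds with $nD$ in place of $D$ in the bound, and Theorem~\ref{order} holds unchanged.
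\end{corollary}
\begin{proof}
Let $z\in H$. For $0\le j\le n$, the powers $z^{j/n}$ lie in the convex cone spanned by $1$ and $z$, whose angle is less than $\pi/2$. Hence $p(z^{1/n})$ and $q(z^{1/n})$ are nonzero elements of this cone, and their ratio lies in $H$. This means that $|B(z)|<1$. The map $x\mapsto x^n$ preserves the order and the multiplicities of positive zeros, and multiplies logarithmic distances by $n$.
\end{proof}

For $k=1$ the update becomes $x\,(p/q)^{\pm1/n}$, and $f=x^n-1$ shows that no larger exponent works for all $f$.

The motivation in~\cite{Gillis} came from multiplicative updates for optimization over the nonnegative orthant, in which all coordinates move at once. The next theorem extends~\eqref{gillis} to that setting, in any degree and with no reduction of the step.

\begin{theorem}\label{multi}
Let $h$ be a real polynomial in $d$ variables whose partial derivatives $f_i=\partial_ih=p_i-q_i$ are admissible. For $x\in(0,\infty)^d$, define $x'$ by $x_i'=x_i\,q_i(x)/p_i(x)$ for all $i$.
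\begin{enumerate}[(i)]
\item There is a path from $x$ to $x'$, monotone in each coordinate, on which each $f_i$ keeps its sign until the $i$th coordinate reaches $x_i'$. The function $h$ is nonincreasing along this path, and
\[
h(x)-h(x')\ge\frac14\sum_{i=1}^d|f_i(0)|\Big(\sqrt{x_i'}-\sqrt{x_i}\Big)^2.
\]
\item If $f_i(0)\ne0$ for all $i$, then the iterates of $x\mapsto x'$ either tend to infinity in norm, or converge to a point $x^*\ge0$ such that $f_i(x^*)\ge0$ and $x_i^*f_i(x^*)=0$ for all $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\varphi_i=\log(p_i/q_i)$. For $v\in[-1,1]^d$, Lemma~\ref{schur} shows that $z\mapsto B_{f_i}(x_1z^{v_1},\dots,x_dz^{v_d})$ belongs to $\mathcal S$. Hence~\eqref{sp} gives
\begin{equation}\label{lip}
|\varphi_i(y)-\varphi_i(x)|\le\max_j|\log(y_j/x_j)|\qquad(y\in(0,\infty)^d).
\end{equation}
Write $-\varphi_i(x)=\sigma_is_i$ with $s_i\ge0$ and $\sigma_i\in\{-1,1\}$, and consider the path
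\[
x_i(\tau)=x_i\exp\big(\sigma_i\min(\tau,s_i)\big),\qquad0\le\tau\le\max_is_i.
\]
All coordinates move at the same logarithmic speed, and each one stops when it reaches $x_i'$. For $\tau<s_i$, inequality~\eqref{lip} gives $-\sigma_i\varphi_i(x(\tau))\ge s_i-\tau>0$. Thus $f_i$ keeps the sign $-\sigma_i$ while the $i$th coordinate moves, and $h$ is nonincreasing.

For the lower bound, we use $f_i=(p_i+q_i)\tanh(\varphi_i/2)$, together with $p_i+q_i\ge|f_i(0)|$ and $\tanh(s/2)\ge(1-e^{-s})/2$ for $s\ge0$. Integration along the path gives
\[
h(x)-h(x')\ge\frac12\sum_i|f_i(0)|\,x_i\int_0^{s_i}e^{\sigma_i\tau}\big(1-e^{\tau-s_i}\big)\,d\tau.
\]
If $\sigma_i=1$, the integral equals $\cosh s_i-1\ge\frac12(e^{s_i/2}-1)^2$. If $\sigma_i=-1$, it equals $1-(1+s_i)e^{-s_i}\ge(1-e^{-s_i/2})^2$. This proves~(i).

(ii) We use the \L ojasiewicz argument of~\cite{AMA} in square-root coordinates, a device also used in~\cite{CS}. Let $x^t$ be the iterates, $w_i^t=(x_i^t)^{1/2}$ and $\tilde h(w)=h(w_1^2,\dots,w_d^2)$. With $p_i$ and $q_i$ evaluated at $x^t$,
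\begin{equation}\label{grad}
|\partial_i\tilde h(w^t)|=2w_i^t\,|p_i-q_i|=2\sqrt{p_i}\,\big(\sqrt{p_i}+\sqrt{q_i}\big)\,|w_i^{t+1}-w_i^t|.
\end{equation}
If the iterates do not tend to infinity, then $(w^t)$ has a cluster point $w^*$. By~(i), $\Delta_t=\tilde h(w^t)-\tilde h(w^*)$ decreases to zero, and $\Delta_t-\Delta_{t+1}\ge c\|w^{t+1}-w^t\|^2$ with $c>0$. If some $\Delta_t$ vanishes, the sequence is constant from then on.

Otherwise, \L ojasiewicz's gradient inequality provides a ball $U$ centered at $w^*$ and constants $C>0$, $\theta\in(0,1)$ such that $|\tilde h-\tilde h(w^*)|^\theta\le C\|\nabla\tilde h\|$ on $U$. With~\eqref{grad}, this gives a $c'>0$ such that
\[
\Delta_t^{1-\theta}-\Delta_{t+1}^{1-\theta}\ge(1-\theta)\,\frac{\Delta_t-\Delta_{t+1}}{\Delta_t^{\theta}}\ge c'\|w^{t+1}-w^t\|\qquad\text{whenever }w^t\in U.
\]
Sum these inequalities from an index at which $\|w^t-w^*\|+\Delta_t^{1-\theta}/c'$ is less than the radius of $U$. It follows that the sequence stays in $U$ and has finite length.

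In both cases $w^t\to w^*$, so $x^t$ has a limit $x^*$. By~\eqref{grad}, $x_i^*f_i(x^*)=0$. If $f_i(x^*)<0$, then $x_i^t$ is eventually increasing, so $x_i^*>0$, a contradiction.
\end{proof}

For $d=1$, part~(i) applied to $h$ and $-h$ is~\eqref{gillis}. For $h=\frac12x^TAx-c^Tx$, where $c>0$ and $A$ is symmetric and entrywise nonnegative with no zero row, it recovers the monotonicity of the least-squares update of Lee and Seung~\cite{LS}. Examples of higher degree are the products $\prod_{j=1}^n(a_j^Tx-c_j)$ with $n\ge2$ and positive $a_j$ and $c_j$. Their partial derivatives are admissible by the first paragraph of the proof of Lemma~\ref{schur}.

\section{Numerical Example}\label{ex}

We take the example of~\cite{Gillis},
\[
f(x)=(x-1)(x-2)(x-3)(x^2-2x+2),\qquad x_0=2.5,
\]
for which $p=x^5+25x^3+34x$, $q=8x^4+40x^2+12$ and $\bar r=3$. For $k=1$,
\[
\frac{x_{t+1}-x_t}{3-x_t}=\frac{(x_t-1)(x_t-2)(x_t^2-2x_t+2)}{x_t^4+25x_t^2+34}\le\frac1{34},
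\]
since the middle expression increases on $[2.5,3]$. Hence $3-x_t\ge\frac12(33/34)^t$, and more than $970$ steps are needed to reach an error of $10^{-13}$. The update~\eqref{two} needs $11$ steps, each with a single evaluation of $p/q$; see Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{cc|cc|cc}
$t$ & $3-x_t$ & $t$ & $3-x_t$ & $t$ & $3-x_t$\\ \hline
0 & $5.0\cdot10^{-1}$ & 4 & $1.2\cdot10^{-1}$ & 8 & $2.7\cdot10^{-4}$\\
1 & $4.9\cdot10^{-1}$ & 5 & $5.8\cdot10^{-2}$ & 9 & $4.1\cdot10^{-6}$\\
2 & $3.2\cdot10^{-1}$ & 6 & $1.9\cdot10^{-2}$ & 10 & $4.8\cdot10^{-9}$\\
3 & $2.2\cdot10^{-1}$ & 7 & $3.6\cdot10^{-3}$ & 11 & $8.5\cdot10^{-14}$
\end{tabular}
\caption{Error of Algorithm~\ref{alg} with $k=2$.}\label{tab}
\end{table}

\section{Discussion}

The updates of~\cite{Gillis} are the longest safe steps that can be deduced from one value of $p/q$. Keeping $k$ values preserves monotone convergence, makes it superlinear at roots of multiplicity less than $k$, and improves the worst-case residual from order $T^{-1}$ to order $T^{-k}$, with the best possible constant.

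Our optimality statements concern methods that see only the ratio $p/q$. They do not cover methods that use the degree or the coefficients, such as root isolation algorithms~\cite{SM}. The analysis also assumes exact arithmetic, and the effect of rounding on~\eqref{down} for nearby points remains to be studied. Finally, we do not know whether memory can accelerate the simultaneous updates of Theorem~\ref{multi} while preserving their descent property.

\end{document}
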